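\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{Tr}

\title{Instance-optimal basis recovery for multi-way spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V\in\R^{n\times k}$ be an orthonormal basis of a subspace at distance $\epsilon$ from the span of $k$ normalized cluster indicators $W$. Damle, Minden and Ying showed that if $\epsilon<2^{-k}/\sqrt n$, then pivoted QR finds a rotation of $V$ whose Frobenius distance from $W$ is $\bigO(\epsilon k\sqrt n)$ to first order. We give a deterministic algorithm with the same $\bigO(nk^2)$ cost whose error is at most $1+C\epsilon^2$ times that of the best rotation chosen with knowledge of $W$. The constant $C$ is absolute, and there is no hypothesis on $\epsilon$, $k$, $n$ or the cluster sizes. The bound holds in the Frobenius and spectral norms at once, and the indicators may carry arbitrary unknown weights. No algorithm achieves a factor $1+o(\epsilon^2)$. We also give sharp bounds for the pivoted QR algorithm itself: its noise threshold has order $1/\sqrt m$, where $m$ is the largest cluster size, and its worst-case error has order $\epsilon\sqrt n$.
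\end{abstract}

When a graph has $k$ well-defined communities, its leading eigenvectors span nearly the same space as $k$ vectors supported on the individual communities. An eigensolver returns an arbitrary basis of this space, so a rotation must be found before the communities become visible. Damle, Minden and Ying \cite{DMY} compute one from a column-pivoted QR factorization (CPQR). Their guarantee needs a perturbation that shrinks exponentially in the number of clusters and polynomially in the number of nodes. As they point out, this excludes the sparse random graphs of their own experiments.

We show that at the same asymptotic cost one can do essentially as well as an oracle that is told the clusters. We also show that this requires a new algorithm. The exponential factor can be removed from the analysis of the CPQR method, but the dependence on the number of nodes cannot.

\section{Background and setup}

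\begin{definition}
A matrix $W\in\R^{n\times k}$ is a \emph{weighted indicator matrix} if its columns $w_1,\dots,w_k$ are unit vectors with pairwise disjoint supports $\C_1,\dots,\C_k$. It is a \emph{normalized indicator matrix} if, in addition, the supports partition $[n]$ and each $w_a$ is a positive constant on $\C_a$.
\end{definition}

Weights model degree heterogeneity, and zero rows model nodes that belong to no cluster. Our input is a matrix $V\in\R^{n\times k}$ with orthonormal columns, and $W$ is unknown. For $\xi\in\{2,F\}$ write
\[
\epsilon\equiv\|WW^T-VV^T\|_2,\qquad s_\xi\equiv\|(I-VV^T)W\|_\xi .
\]
Then $s_2=\epsilon$ and $s_F\le\sqrt k\,\epsilon$. Every $k\times k$ matrix $Q$ satisfies $\|W-VQ\|_\xi\ge s_\xi$, so no method can have error below $s_\xi$.

Theorem~1 of \cite{DMY} assumes that $W$ is a normalized indicator matrix, that $n>4$, and that $\epsilon<2^{-k}/\sqrt n$. It concludes that the orthogonal matrix $U$ from the CPQR method satisfies
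\begin{equation}\label{eq:old}
\|W\Pi-VU\|_F\le(2+2\sqrt2)\,\epsilon k\sqrt n+\bigO(\epsilon^2)
\end{equation}
for a permutation $\Pi$. Our main result, Theorem~\ref{thm:main}, gives an orthogonal $U$ such that for \emph{every} weighted indicator matrix $W$ there is a signed permutation $\Pi$ with
\begin{equation}\label{eq:new}
\|W\Pi-VU\|_\xi\le(1+C\epsilon^2)\,s_\xi,\qquad \xi\in\{2,F\}.
\end{equation}
In particular, the hypothesis on $\epsilon$ disappears and the right side of \eqref{eq:old} becomes $(1+C\epsilon^2)\sqrt k\,\epsilon$.

\subsection{Related work}

The factor $2^k$ in \cite{DMY} comes from a general bound on the conditioning of the columns that CPQR selects. Chen et al.\ \cite{Chen} show that no polynomial bound of this kind holds, even for matrices with orthonormal rows. Other pivoting rules do obey one \cite{Damle26}, and inserting them into the argument of \cite{DMY} allows $\epsilon$ of order $1/\sqrt{kn}$. CPQR is also the successive projection algorithm. The analysis of Gillis \& Vavasis \cite{GV} covers $\epsilon\lesssim m_0/(\sqrt k\,m^{3/2})$ in our setting, where $m_0$ and $m$ are the smallest and largest cluster sizes; see \cite{BG,Jin} for refinements. All of these thresholds vanish as the clusters grow.

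Rounding by approximate \texttt{k-means} avoids the dependence on $n$, with guarantees governed by the Frobenius size of the perturbation \cite{LR,MS}. For unknown weights, Charikar \& Hu \cite{CH} give constant-factor approximations for orthogonal nonnegative factorization in the Frobenius norm, and they ask about the spectral norm. Voss et al.\ \cite{VBR} recover the basis by maximizing contrast functions. The closest work is that of Sinop \cite{Sinop}. For normalized indicators, he finds in polynomial time a partition whose indicator space is within $\bigO(\sqrt\epsilon)$ of the range of $V$ in the spectral norm, with no dependence on $k$. We know of no earlier dimension-free bound with a ratio tending to one, nor of one in the spectral norm with unknown weights.

We borrow Sinop's overall plan: find some clusters, resolve their overlaps, improve them using singular vectors of row blocks, and project them out. Where he resolves overlaps by matching, we raise prices, as in the auction method of Bertsekas \cite{Bertsekas}. We find clusters with a geometric version of the frequent-items algorithm of Misra \& Gries \cite{MG}. Weighting normalized rows by their squared lengths, and cancelling the weight of conflicting points, both appear in \cite{CH}. Our last step is a Procrustes update like that of Yu \& Shi \cite{YS}.

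\section{Algorithm}

\subsection{Preliminaries}

An unmarked norm is Euclidean or spectral. For $S\subseteq[n]$, the diagonal matrix $I_S$ projects onto the coordinates in $S$. The $i$th row of a matrix $R$, viewed as a column vector, is $R_i$. The set of signed coordinate vectors $\pm e_a$ is $\E$. We write $\sin(u,v)$ for the sine of the angle between the lines through $u$ and $v$. For unit vectors,
\[
\sin(u,v)=\|uu^T-vv^T\|_2=\|uu^T-vv^T\|_F/\sqrt2,
\]
so it obeys the triangle inequality. We work in exact arithmetic and, as is customary, charge $\bigO(ab\min\{a,b\})$ operations for an $a\times b$ singular value decomposition (SVD).

A \emph{polar factor} of a square matrix $B$ is an orthogonal $U$ with $B=UH$ and $H\succeq0$. It is a nearest orthogonal matrix to $B$ in the Frobenius norm. Let $Z$ be a polar factor of $V^TW$. This is the oracle's rotation, since it minimizes $\|W-VZ\|_F$.

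Every procedure below commutes with orthogonal changes of basis, and our proofs allow ties to be broken arbitrarily. In the analysis we may therefore replace $V$ by $VZ$ and assume $Z=I$. We then call $V$ and $W$ \emph{aligned} and put $D\equiv V-W$. Applying one signed column permutation to both matrices preserves alignment. If $\vartheta_j$ are the principal angles between the two ranges \cite{SS}, then $V^TW\succeq0$ has eigenvalues $\cos\vartheta_j$, and $D$ has singular values $2\sin(\vartheta_j/2)$. Hence
\begin{equation}\label{eq:aligned}
\|D\|_\xi\le\sqrt2\,s_\xi,\qquad \|I-V^TW\|_\xi\le\epsilon s_\xi .
\end{equation}

We need two elementary perturbation facts. The first is a standard argument for polar factors; see Li \cite{Li}.

\begin{lemma}\label{lem:polar}
Let $B=\Delta+F$ be nonsingular with polar factor $U$, where $\Delta$ is diagonal and nonnegative. Then $\|U-I\|_\xi\le2\|F\|_\xi/\sigma_{\min}(B)$. If $\Delta_{aa}>0$, then row $a$ of $U-I$ has norm at most $2\|F\|/\Delta_{aa}$.
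\end{lemma}

\begin{proof}
From $UH=\Delta+F$ and $H=B^TU=\Delta U+F^TU$ we get $\Delta(U-I)+(U-I)H=F-F^TU$. Therefore
\[
U-I=\int_0^\infty e^{-t\Delta}(F-F^TU)e^{-tH}\,dt .
\]
Both claims follow by taking norms.
\end{proof}

For $S\subseteq[n]$ let $G_S\equiv V^TI_SV$, and let $u_S$ be a leading unit eigenvector of $G_S$. Call $S$ \emph{separated} if $\lambda_1(G_S)-\lambda_2(G_S)\ge1/2$, with $\lambda_2=0$ when $k=1$. The matrix $\Delta_S\equiv W^TI_SW$ is diagonal, with entries $\|I_Sw_a\|^2$.

\begin{lemma}\label{lem:block}
Let $D=V-W$ and $S\subseteq[n]$.
\begin{enumerate}
\item[(a)] $\|G_S-\Delta_S\|\le2\|I_SD\|$.
\item[(b)] If $S$ is separated, then $\dist(u_S,\E)\le12\|I_SD\|$.
\item[(c)] If $\|G_S-uu^T\|\le\gamma\le1/4$ for a unit vector $u$, then $S$ is separated and $\sin(u_S,u)\le2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $G_S-\Delta_S=V^TI_SD+D^TI_SW$.

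For (b), let $a$ index the largest entry of $\Delta_S$. By (a) and Weyl's inequality,
\[
\tfrac12\sin(u_S,e_a)\le\|(G_S-\lambda_1I)e_a\|\le4\|I_SD\|.
\]
Now use $\min_\pm\|u_S\pm e_a\|\le\sqrt2\sin(u_S,e_a)$.

For (c), Weyl's inequality gives $\lambda_1\ge1-\gamma$ and $\lambda_2\le\gamma$. Moreover, the vector $\lambda_1(I-uu^T)u_S=(I-uu^T)(G_S-uu^T)u_S$ has norm at most $\gamma$.
\end{proof}

\subsection{Algorithm statement}\label{sec:alg}

A perturbation of spectral norm $\epsilon$ can put squared mass of order $k\epsilon^2$ on the rows of a single cluster. Some clusters may therefore be invisible in $V$, although most are not. The algorithm finds at least half of the clusters, projects them out, and repeats. The main difficulty is to keep errors from accumulating over the rounds. We do this by reassigning all rows in every round, so that the estimates we project out have disjoint supports.

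Fix $\rho\equiv10^{-4}$. We use two subroutines.

\medskip\noindent
\textsc{Detect} takes $R\in\R^{n\times r}$ with orthonormal columns. For a unit vector $u$, its \emph{cone} is $K(u)\equiv\{i: R_i\ne0,\ \sin(R_i,u)<1/3\}$.
\begin{enumerate}
\item Keep a list, initially empty, of pairs $(z,\omega)$ with $z\in\R^r$ and $\omega>0$. For each nonzero row $R_i$ in turn:
\begin{enumerate}
\item \emph{Insert} the pair $(R_i/\|R_i\|,\|R_i\|^2)$.
\item While the newest pair $(z,\omega)$ and some other pair $(z',\omega')$ satisfy $\|z-z'\|\le\rho$, \emph{merge} them into the new pair
\[
\Big(\frac{\omega z+\omega'z'}{\omega+\omega'},\ \omega+\omega'-12h\Big),\qquad h\equiv\frac{\omega\omega'}{\omega+\omega'}\|z-z'\|^2 .
\]
\item If the list has $4r$ pairs, \emph{decrement} every weight by the smallest weight $\omega_{\min}$, and delete the pairs of weight zero.
\end{enumerate}
\item For each nonzero $z$ in the final list, accept $u=z/\|z\|$ if
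\begin{equation}\label{eq:test}
\|I_{K(u)}R-Ruu^T\|_F\le3\rho .
\end{equation}
\item Return a maximal set of accepted vectors whose pairwise sines are at least $2/3$.
\end{enumerate}
Merged weights are positive because $h\le(\omega+\omega')\rho^2/4$. All list points lie in the unit ball, and after step 1(b) they are pairwise more than $\rho$ apart. The cones of the returned vectors are disjoint. There are at most $n$ insertions and $n$ merges, each followed by a scan costing $\bigO(r^2)$. Each of the fewer than $4r$ tests costs $\bigO(nr)$. The total cost is $\bigO(nr^2)$.

\medskip\noindent
\textsc{Auction} takes unit vectors $x_1,\dots,x_t\in\R^n$ and returns a partition $S_1,\dots,S_t$ of $[n]$.
\begin{enumerate}
\item Set all prices $\pi_a$ to $1$. Give each row $i$ to an index $a$ with the highest bid $\pi_ax_a(i)^2$. The \emph{loss} of $a$ is $\|I_{S_a^c}x_a\|^2$.
\item Repeat $2t$ times: double the price of an index with the largest loss, and give it the rows on which it now bids strictly highest.
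\item Of the $2t+1$ partitions seen, return one whose largest loss is smallest.
\end{enumerate}
Each repetition costs $\bigO(n)$, so the total cost is $\bigO(nt)$.

\medskip\noindent
The main algorithm takes $V$ and returns an orthogonal matrix $U$.
\begin{enumerate}
\item Set $R=V$ and $t=0$.
\item While $t<k$, perform the following round, in which $R$ has $r=k-t$ columns.
\begin{enumerate}
\item Run \textsc{Detect} on $R$. If the number $j$ of returned vectors is not in $[r/2,r]$, go to step 4. Otherwise label them $u_{t+1},\dots,u_{t+j}$, set $x_a=Ru_a$ and $K_a=K(u_a)$ for these new indices, and increase $t$ by $j$.
\item Run \textsc{Auction} on $x_1,\dots,x_t$ to get $S_1,\dots,S_t$. For each new index $a$, replace $x_a$ by the normalization of $VV^TI_{S_a\cap K_a}x_a$. If that vector is zero, go to step 4.
\item Run \textsc{Auction} again to get $T_1,\dots,T_t$, and let $Y$ have columns $I_{T_a}x_a$. If $t<k$, replace $R$ by the $k-t$ leading left singular vectors of $(VV^T-YY^T)R$.
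\end{enumerate}
\item If some $T_a$ is not separated, go to step 4. Otherwise set $x_a=Vu_{T_a}$ for all $a$, run \textsc{Auction} to get $S_1,\dots,S_k$, and let $Y$ have columns $I_{S_a}x_a$. If $B=V^TY$ has $\sigma_{\min}(B)\ge1/2$, return its polar factor. If not, go to step 4.
\item Run \textsc{Detect} on $V$ to get cones $K_1,\dots,K_j$. Form a $k\times k$ matrix $B$ from the columns $u_{K_1},\dots,u_{K_j}$ by dropping surplus columns or appending zero columns. Return a polar factor of $B$.
\end{enumerate}
A round costs $\bigO(nkr)$, and $r$ is at least halved in each round. In steps 3 and 4, the vector $u_S$ comes from an SVD of the rows of $V$ in $S$ at cost $\bigO(|S|k^2)$, and the sets involved are disjoint. The total cost is therefore $\bigO(nk^2)$ on every input.

\subsection{Analysis}

We use the constants
\[
\tau\equiv8\cdot10^{-6},\qquad \eta\equiv\tau/10,\qquad \epsilon_0\equiv10^{-7}.
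\]
The first lemma shows that \textsc{Detect} finds most clusters, and that it makes no false detections when the perturbation is small.

\begin{lemma}\label{lem:detect}
Let $R\in\R^{n\times r}$ have orthonormal columns, let $W\in\R^{n\times r}$ be a weighted indicator matrix, and let $D=R-W$. Run \textsc{Detect} on $R$.
\begin{enumerate}
\item[(a)] For all but at most $64\|D\|_F^2/\rho^2$ indices $a$, some returned $u$ has $\sin(u,e_a)<2/3+\rho$.
\item[(b)] Suppose $\|D\|\le\tau$. Then between $r/2$ and $r$ vectors are returned. Each returned $u$ has an index $a$ such that $\min_\pm\|Ru\pm w_a\|\le4\rho$ and $\|I_{K(u)}w_b\|\le7\rho$ for all $b\ne a$. Different vectors have different indices.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A potential.} Define $\psi(z)\equiv1-\big(1-2\dist(z,\E)^2\big)_+^2$. The balls of radius $1/\sqrt2$ about the points of $\E$ have disjoint interiors, and $\psi=1$ outside them. In the ball about $f\in\E$, with $y=z-f$,
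\[
\psi=4\|y\|^2-4\|y\|^4,\qquad \nabla\psi=(8-16\|y\|^2)y,\qquad \nabla^2\psi\succeq(8-48\|y\|^2)I .
\]
Thus $\psi$ is continuously differentiable and $3$-Lipschitz, and
\begin{equation}\label{eq:psi}
\min\{1,2\dist(z,\E)^2\}\le\psi(z)\le4\dist(z,\E)^2 .
\end{equation}
In addition, $\nabla^2\psi\succeq(8-24\psi)I$ both inside and outside the balls.

Let $\Psi\equiv\sum\omega\psi(z)$, summed over the current list. Consider a merge with new point $\bar z$. On the segment from $z$ to $z'$, the second derivative of $\psi$ with respect to arc length is at least $\kappa\equiv8-24\psi(\bar z)-72\rho$, except at finitely many points. Hence
\[
(\omega+\omega')\psi(\bar z)\le\omega\psi(z)+\omega'\psi(z')-\kappa h/2 .
\]
The merge therefore lowers $\Psi$ by at least $\kappa h/2+12h\psi(\bar z)=(4-36\rho)h\ge3h$.

At a decrement, the $4r$ points are pairwise more than $\rho$ apart, so at most $2r$ of them are within $\rho/2$ of $\E$. The others have $\psi\ge\rho^2/2$. The decrement therefore lowers $\Psi$ by at least $r\rho^2\omega_{\min}$.

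The row $W_i$ lies on a coordinate axis, so $\|R_i\|\dist(R_i/\|R_i\|,\E)\le\sqrt2\|D_i\|$. By \eqref{eq:psi}, all insertions together raise $\Psi$ by at most $8\|D\|_F^2$.

\emph{Few axes are missed.} Let $\mathcal M$ be the set of indices $a$ such that no point of the final list is within $\rho/2$ of $e_a$ or $-e_a$. Put $\phi(z)\equiv\sum_{a\in\mathcal M}z_a^2$, which lies in $[0,1]$ on the unit ball, and track $\Phi\equiv\sum\omega\phi(z)$ through the run.

The insertions raise $\Phi$ by exactly $|\mathcal M|$ in total, because $R$ has unit columns. A merge lowers $\Phi$ by at most $h+12h$, and a decrement lowers it by at most $4r\omega_{\min}$. Neither operation can therefore lower $\Phi-4\rho^{-2}\Psi$.

Every final point satisfies $\phi(z)\le2\rho^{-2}\psi(z)$. Indeed, if $z$ is within $\rho/2$ of $\pm e_a$, then $a\notin\mathcal M$ and $\phi(z)\le\dist(z,\E)^2\le\psi(z)$. Otherwise $\psi(z)\ge\rho^2/2$. So $\Phi-4\rho^{-2}\Psi$ starts at zero and ends nonpositive, and the insertions must contribute a nonpositive total to it. This gives
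\[
|\mathcal M|\le32\|D\|_F^2/\rho^2 .
\]

\emph{Few axes fail the test.} Since $I_{\C_a}W=We_ae_a^T$,
\[
\beta_a^2\equiv\|I_{\C_a}R-Re_ae_a^T\|_F^2=\|I_{\C_a}D-De_ae_a^T\|_F^2\le\|I_{\C_a}D\|_F^2+\|De_a\|^2 .
\]
Summing over $a$ shows that at most $32\|D\|_F^2/\rho^2$ indices have $\beta_a>\rho/4$.

Suppose $a\notin\mathcal M$ and $\beta_a\le\rho/4$. Some tested vector $u$ has $\sin(u,e_a)\le\rho/2$, and for it
\[
\|I_{\C_a}R-Ruu^T\|_F\le\rho/4+\rho/\sqrt2<\rho .
\]
Let $\alpha_i\in[0,\pi/2]$ be the angle between the lines through $R_i$ and $u$. For any set $S$, row $i$ of $I_SR-Ruu^T$ has length $\|R_i\|\sin\alpha_i$ if $i\in S$ and $\|R_i\|\cos\alpha_i$ otherwise. The choice $S=K(u)$ gives at most three times the smaller of these two lengths. Hence $u$ passes \eqref{eq:test}. By maximality, some returned $u'$ has $\sin(u',u)<2/3$. This proves (a).

\emph{Small perturbations.} Let $\|D\|\le\tau$, let $u$ be returned, and put $K=K(u)$. Multiplying the matrix in \eqref{eq:test} by $R^T$ and applying Lemma~\ref{lem:block}(a) to $R$ gives
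\[
\|\Delta_K-uu^T\|\le\gamma\equiv3\rho+2\tau=3.16\rho .
\]
By Weyl's inequality, all diagonal entries of $\Delta_K$ but one, say the $a$th, are at most $\gamma$. Since $\|(I-\Delta_K)u\|\le\gamma$, we have $\sin(u,e_a)\le\gamma/(1-\gamma)$, and so $\min_\pm\|u\pm e_a\|\le3.2\rho$. It follows that $\min_\pm\|Ru\pm w_a\|\le3.2\rho+\tau\le4\rho$. For $b\ne a$,
\[
\|I_Kw_b\|\le\|I_KRe_b\|+\tau\le|u^Te_b|+3\rho+\tau\le7\rho .
\]
Two returned vectors cannot share an index, since their sine is at least $2/3$. Finally, a vector has sine below $1/\sqrt2$ with at most one axis. By (a), at least $r-64r\tau^2/\rho^2\ge r/2$ vectors are returned.
\end{proof}

Bounds on the individual columns of a matrix ordinarily lose a factor $\sqrt t$ when combined into a spectral bound. The auction removes this loss.

\begin{lemma}\label{lem:auction}
Let $W\in\R^{n\times t}$ be a weighted indicator matrix, and let $x_1,\dots,x_t$ be unit vectors with $\|x_a-w_a\|\le\theta$. Let $S_1,\dots,S_t$ be returned by \textsc{Auction}, and let $Y$ have columns $y_a=I_{S_a}x_a$. Then
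\[
\|I_{S_a^c}x_a\|\le2\theta\quad\text{and}\quad\|I_{S_a^c}w_a\|\le3\theta\quad\text{for all }a,\qquad \|Y-W\|\le4\theta .
\]
\end{lemma}

\begin{proof}
If $\theta=0$, the initial partition has no loss, so let $\theta>0$. Define $N_{ab}\equiv\|I_{\C_a}x_b\|^2$ for $a\ne b$ and $N_{aa}\equiv0$. Each column of $N$ sums to at most $\theta^2$. Hence
\[
\pi^*\equiv\sum_{l\ge0}\Big(\frac{2N}{3\theta^2}\Big)^l\mathbf 1
\]
converges and has $\sum_a\pi_a^*\le3t$. Entrywise, $\pi^*\ge\mathbf 1$ and $N\pi^*\le\frac32\theta^2\pi^*$.

At any stage, the rows outside $\C_a$ contribute at most $\theta^2$ to the loss of $a$. A row $i\in\C_a$ owned by $b\neq a$ has $x_a(i)^2\le\pi_bx_b(i)^2/\pi_a$. The loss of $a$ is thus at most $\theta^2+(N\pi)_a/\pi_a$. If $\pi\le\pi^*$ and this loss exceeds $4\theta^2$, then
\[
3\theta^2\pi_a<(N\pi^*)_a\le\tfrac32\theta^2\pi_a^*,
\]
so doubling $\pi_a$ preserves $\pi\le\pi^*$.

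If all $2t+1$ partitions had a loss above $4\theta^2$, we could perform $2t+1$ doublings while keeping $\pi\le\pi^*$. Each adds at least one to $\sum_a\pi_a$, which starts at $t$ and cannot exceed $3t$. This contradiction proves the first bound. The second follows by the triangle inequality.

For the third, write $y_a-w_a=I_{S_a}(x_a-w_a)-I_{S_a^c}w_a$. As $a$ varies, the first terms have disjoint supports, and so do the second terms. The matrices they form have spectral norms at most $\theta$ and $3\theta$.
\end{proof}

We can now show that every round restores the same accuracy.

\begin{lemma}\label{lem:rounds}
If $W$ is a weighted indicator matrix with $\epsilon\le\epsilon_0$, then step 2 finishes without going to step 4. After a permutation of the columns of $W$, its last partition satisfies $\|I_{T_a^c}w_a\|\le3\eta$ for all $a\in[k]$.
\end{lemma}

\begin{proof}
Write $W_{\le t}$ and $W_{>t}$ for the first $t$ and the last $k-t$ columns of $W$. We show that before and after every round, up to a signed permutation of the columns of $W$,
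\begin{enumerate}
\item[(i)] $\|x_a-w_a\|\le\eta$ for $a\le t$;
\item[(ii)] if $t<k$, then $\|RQ-W_{>t}\|\le\tau$ for some orthogonal $Q$.
\end{enumerate}
Initially this follows from \eqref{eq:aligned}. Consider a round that starts with $t=t_0$, and put $\theta\equiv4\rho$.

\emph{Step 2(a).} Apply Lemma~\ref{lem:detect}(b) to $RQ$ and $W_{>t_0}$. The step succeeds. After a signed permutation of the columns of $W_{>t_0}$, we have $\|x_a-w_a\|\le\theta$ for all $a\le t$, where $t$ now denotes the increased value.

\emph{Step 2(b).} Fix a new index $a$, and put $L=S_a\cap K_a$ and $g=I_Lx_a$. Applying the matrix in \eqref{eq:test} to $u_a$ gives $\|I_{K_a^c}x_a\|\le3\rho$. With Lemma~\ref{lem:auction}, we obtain $\|g-w_a\|\le2\theta+3\rho+\theta\le4\theta$. Hence $c\equiv w_a^Tg\ge1-4\theta$.

Every $b\ne a$ has $\|I_Lw_b\|\le3\theta$. For $b\le t_0$ this follows from Lemma~\ref{lem:auction} and $L\subseteq S_b^c$. For $b>t_0$ it follows from Lemma~\ref{lem:detect}(b) and $L\subseteq K_a$. Therefore
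\[
\|WW^Tg-cw_a\|^2=\sum_{b\ne a}(w_b^Tg)^2\le9\theta^2\sum_{b\ne a}\|I_{\C_b}x_a\|^2\le9\theta^4 .
\]
Since $\|g\|\le1$, we get $\|VV^Tg-cw_a\|\le3\theta^2+\epsilon\le5.8\cdot10^{-7}$. The angle between $VV^Tg$ and $w_a$ is thus acute, with sine below $6\cdot10^{-7}$. This gives (i).

\emph{Step 2(c).} By (i) and Lemma~\ref{lem:auction}, $\|I_{T_a^c}w_a\|\le3\eta$ for $a\le t$, and $\|Y-W_{\le t}\|\le4\eta$. If $t=k$, we are done. Otherwise, since $\|Y\|\le1$,
\[
VV^T-YY^T=W_{>t}W_{>t}^T+F,\qquad\|F\|\le\epsilon+8\eta\le9\eta .
\]
Let $M=(VV^T-YY^T)R$. By (ii) at the start of the round, $\sigma_{k-t}(W_{>t}^TR)\ge1-\tau$, so $\sigma_{k-t}(M)\ge1-19\eta$. Also $\|(I-W_{>t}W_{>t}^T)M\|\le9\eta$. The matrix $R'$ of the $k-t$ leading left singular vectors of $M$ therefore satisfies
\[
\|(I-W_{>t}W_{>t}^T)R'\|\le\frac{9\eta}{1-19\eta}.
\]
The left side is the sine of the largest principal angle $\vartheta$ between the two ranges. Hence $2\sin(\vartheta/2)\le10\eta=\tau$, which is (ii).
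\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Given any $V\in\R^{n\times k}$ with orthonormal columns, the deterministic algorithm of subsection~\ref{sec:alg} returns an orthogonal matrix $U$ in $\bigO(nk^2)$ operations. For every weighted indicator matrix $W\in\R^{n\times k}$, with $\epsilon=\|WW^T-VV^T\|_2$, there is a signed permutation matrix $\Pi$ such that for both $\xi=2$ and $\xi=F$,
\[
\|W\Pi-VU\|_\xi\le(1+C\epsilon^2)\,s_\xi\le(1+C\epsilon^2)\min_{Q^TQ=I}\|W-VQ\|_\xi .
\]
If $\epsilon\le\epsilon_0$, then in addition $\|U-Z\Pi\|_\xi\le2500\,\epsilon s_\xi$, where $Z$ is the polar factor of $V^TW$.
\end{theorem}

\begin{proof}
The cost was bounded in subsection~\ref{sec:alg}. Assume that $V$ and $W$ are aligned. We will repeatedly use that $\sum_a\|I_{S_a}D\|^2\le\|D\|_F^2$ for disjoint sets $S_a$.

\medskip\noindent\emph{Case 1: $\epsilon\le\epsilon_0$.} Order the columns as in Lemma~\ref{lem:rounds}. Then $\|\Delta_{T_a}-e_ae_a^T\|\le9\eta^2$, and Lemma~\ref{lem:block}(a) gives $\|G_{T_a}-e_ae_a^T\|<10^{-6}$. By Lemma~\ref{lem:block}(c), $T_a$ is separated and the point of $\E$ nearest to $u_{T_a}$ is $\pm e_a$. Change signs of columns so that it is $e_a$. These relabelings define $\Pi$.

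By Lemma~\ref{lem:block}(b), the vectors $x_a=Vu_{T_a}$ of step 3 satisfy $\|x_a-w_a\|\le12\|I_{T_a}D\|+\|De_a\|$. With \eqref{eq:aligned}, this gives
\begin{equation}\label{eq:cols}
\max_a\|x_a-w_a\|\le19\epsilon,\qquad\Big(\sum_a\|x_a-w_a\|^2\Big)^{1/2}\le19s_F .
\end{equation}
Lemma~\ref{lem:auction} now yields $\|Y-W\|\le76\epsilon$. Hence $\sigma_{\min}(B)\ge1-\|Y-V\|\ge1-78\epsilon$, and step 3 returns the polar factor of $B$.

We claim that $B$ is diagonal up to second order. Let $\Delta\equiv\diag(w_a^Ty_a)$, whose diagonal entries are positive. Let $W'$ have columns $I_{S_a^c}w_a$, and let $Y'$ have columns $I_{S_a\setminus\C_a}x_a$. Then $W^TY-\Delta=W'^TY'$. Indeed, both sides have zero diagonal, and for $b\neq a$ both have $(b,a)$ entry $\sum_{i\in\C_b\cap S_a}w_b(i)x_a(i)$.

In each of $W'$ and $Y'$ the columns have disjoint supports. So $\|W'\|\le57\epsilon$ by Lemma~\ref{lem:auction}, and $\|Y'\|_\xi\le19s_\xi$ by \eqref{eq:cols}. From the identity
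\[
B-\Delta=W'^TY'+D^T(Y-W)+(V^TW-I)
\]
and \eqref{eq:aligned}, we obtain
\[
\|B-\Delta\|_\xi\le(57\cdot19+76\sqrt2+1)\,\epsilon s_\xi\le1200\,\epsilon s_\xi .
\]
Lemma~\ref{lem:polar} gives $\|U-I\|_\xi\le2500\,\epsilon s_\xi$, which is the last assertion of the theorem.

The two terms of $W-VU=(I-VV^T)W+V(V^TW-U)$ have orthogonal ranges. Thus, in either norm,
\[
\|W-VU\|_\xi^2\le s_\xi^2+\|V^TW-U\|_\xi^2\le(1+2501^2\epsilon^2)\,s_\xi^2 .
\]

\medskip\noindent\emph{Case 2: $\epsilon>\epsilon_0$.} The spectral bound holds for any $\Pi$ once $C\ge2\epsilon_0^{-3}$, because its left side is at most $2$. For the Frobenius bound it suffices to find $\Pi$ with
\begin{equation}\label{eq:goal}
\|U-\Pi\|_F\le C_1\|D\|_F
\end{equation}
for an absolute constant $C_1$. Then $\|W\Pi-VU\|_F\le\sqrt2(1+C_1)s_F$, and any $C\ge\sqrt2(1+C_1)\epsilon_0^{-2}$ will do. We treat the two exits of the algorithm separately.

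\emph{Return from step 3.} Each $T_a$ is separated, so Lemma~\ref{lem:block}(b) gives $f_a\in\E$ with $\|u_{T_a}-f_a\|\le12\|I_{T_a}D\|$. Column $a$ of $B$ is $G_{S_a}u_{T_a}$. Let $N$ have columns $\Delta_{S_a}f_a$, each of which is a multiple of $f_a$ with coefficient in $[0,1]$. By Lemma~\ref{lem:block}(a), column $a$ of $B-N$ has norm at most $2\|I_{S_a}D\|+12\|I_{T_a}D\|$. Hence $\|B-N\|_F\le\gamma\equiv14\|D\|_F$.

Let $N$ have rank $k-l$. Since $\sigma_{\min}(B)\ge1/2$, the Eckart--Young theorem gives $l\le4\gamma^2$. Keep $k-l$ independent columns of $N$ and set the others to zero. This changes $N$ by at most $\sqrt l\le2\gamma$ in the Frobenius norm. The result has the form $\Pi\Delta$, with $\Pi$ a signed permutation and $\Delta$ diagonal and nonnegative. Lemma~\ref{lem:polar}, applied to $\Pi^TB$, gives $\|U-\Pi\|_F\le12\gamma$. This is \eqref{eq:goal}.

\emph{Return from step 4.} Let $u_1,\dots,u_j$ be the vectors returned by \textsc{Detect}. Put $\hat u_l\equiv u_{K_l}$, and let $f_l$ be a point of $\E$ nearest to $\hat u_l$. By \eqref{eq:test}, $\|G_{K_l}-u_lu_l^T\|\le3\rho$. The cones are disjoint, so Lemma~\ref{lem:block}(b,c) gives
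\[
\sin(\hat u_l,u_l)\le6\rho,\qquad\sum_l\|\hat u_l-f_l\|^2\le144\|D\|_F^2 .
\]
Since $2/3+7\rho<1/\sqrt2$, Lemma~\ref{lem:detect}(a) shows that all but at most $64\|D\|_F^2/\rho^2$ of the $k$ axes contain some $f_l$.

Two indices with $\|\hat u_l-f_l\|\le1/4$ cannot share an axis, because $1/2+12\rho<2/3$. At most $2304\|D\|_F^2$ indices have $\|\hat u_l-f_l\|>1/4$. Hence $j\le k+2304\|D\|_F^2$. After surplus columns are dropped, the remaining $f_l$ therefore cover all but at most
\[
J\equiv(64\rho^{-2}+2304)\|D\|_F^2
\]
axes. Choose one column $l$ for each covered axis, and extend the corresponding $f_l$ to a signed permutation $\Pi$. Then $\|B-\Pi\|_F^2\le144\|D\|_F^2+4J$. As $U$ is a nearest orthogonal matrix to $B$, we have $\|U-\Pi\|_F\le2\|B-\Pi\|_F$, and \eqref{eq:goal} follows.
\end{proof}

\begin{remark}
Signs are unavoidable when the weights may be negative. If $W\ge0$ and $\|W\Pi-VU\|_2<1/\sqrt2$, orient each column of $VU$ so that its positive part has at least the norm of its negative part. Then $\Pi$ is an ordinary permutation, as in \eqref{eq:old}.
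\end{remark}

The excess $C\epsilon^2$ over the oracle has the correct order, whatever the running time.

\begin{proposition}\label{prop:lower}
Let $k\ge2$. Suppose a map $V\mapsto U$ and a real-valued function $f$ satisfy
\[
\min_\Pi\|W\Pi-VU\|_F\le f(\epsilon)\min_{Q^TQ=I}\|W-VQ\|_F
\]
for all $n$, all $V$ and all normalized indicator matrices $W$, where $\Pi$ ranges over signed permutations. Then $f(\epsilon)\ge1+\epsilon^2/16-\bigO(\epsilon^4)$ along a sequence $\epsilon\to0$.
\end{proposition}

\begin{proof}
It suffices to take $k=2$, since we may append the same singleton clusters to $V$ and $W$. Let $V$ be the normalized indicator matrix of two clusters of size $m$. Taking $W=V$ shows that $U$ must be a signed permutation.

Now obtain $W$ by moving one node from the second cluster to the first. With $h=1/m$,
\[
V^TW=\begin{bmatrix}(1+h)^{-1/2}&0\\ h(1+h)^{-1/2}&(1-h)^{1/2}\end{bmatrix}.
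\]
Both ranges contain the constant vector, so there is one nonzero principal angle, and $\epsilon^2=1-\det(V^TW)^2=2h/(1+h)$. Put $T=\tr(V^TW)=2-\bigO(h)$. For large $m$, the squared error of the map is $4-2T$. That of the oracle is
\[
4-2\sqrt{T^2+h^2/(1+h)}=2-2\sqrt{1-\epsilon^2}=\epsilon^2+\bigO(\epsilon^4).
\]
The two differ by $h^2/2+\bigO(h^3)=\epsilon^4/8+\bigO(\epsilon^6)$, which gives the claim.
\end{proof}

\subsection{Connections to column-pivoted QR}

The deterministic algorithm of \cite{DMY} selects $k$ rows of $V$. Each is a row with the largest component orthogonal to those already selected. The algorithm returns the polar factor $U_{\rm QR}$ of the matrix whose columns are the selected rows. We now give the sharp form of \eqref{eq:old} for this algorithm.

\begin{theorem}\label{thm:qr}
Let $W$ be a normalized indicator matrix whose clusters have at most $m$ nodes, and suppose $\epsilon<1/\sqrt{3m}$. Then CPQR selects one node from each cluster, and there is a permutation matrix $\Pi$ with
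\[
\|W\Pi-VU_{\rm QR}\|_F\le3.2\,\epsilon\sqrt n .
\]
\end{theorem}

\begin{proof}
Suppose that the first $t<k$ pivots lie in distinct clusters, and call these clusters visited. Let the columns of $N$ be an orthonormal basis for the orthogonal complement of the selected rows, and put $X=VN\in\R^{n\times(k-t)}$. The next pivot is a longest row of $X$.

Each column $x$ of $X$ is a unit vector that vanishes at the pivots and has $\|(I-WW^T)x\|\le\epsilon$. On a visited cluster, Cauchy--Schwarz gives $(w_a^Tx)^2\le(1-1/m)\|I_{\C_a}x\|^2$. Equivalently,
\[
\|I_{\C_a}x\|^2\le m\|I_{\C_a}(I-WW^T)x\|^2 .
\]
So $x$ has squared mass at most $m\epsilon^2$ on all visited clusters together. The unvisited clusters contain at most $(k-t)m$ rows of $X$, of total squared norm at least $(k-t)(1-m\epsilon^2)$. One of these rows has squared norm at least $1/m-\epsilon^2>2\epsilon^2$.

On the other hand, if $j$ shares a cluster with a pivot $i$, then $W^T(e_j-e_i)=0$. Hence $\|X_j\|=\|X^T(e_j-e_i)\|\le\sqrt2\,\epsilon$. The next pivot therefore lies in a new cluster.

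Align $V$ and $W$, and order the columns so that pivot $a$ lies in $\C_a$. The matrix to be factored is $\diag(|\C_a|^{-1/2})+F$ with $\|F\|\le\|D\|$. Since $\epsilon^2<1/3$, we have $\|D\|\le1.05\epsilon$. The row bound of Lemma~\ref{lem:polar} gives $\|U_{\rm QR}-I\|_F\le2\sqrt n\|D\|$. Thus $\|W-VU_{\rm QR}\|_F\le1.05(\sqrt k+2\sqrt n)\epsilon\le3.2\,\epsilon\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:qr}
For every even $k$, every $m\ge2$ and every $\epsilon\in(0,1)$, there are a normalized indicator matrix $W$ with $k$ clusters of size $m$ and a matrix $V$ at distance $\epsilon$ with the following properties. If $\epsilon>1/\sqrt{2m+1}$, CPQR selects no node from half of the clusters. If $\epsilon<1/\sqrt{2m+1}$, then $\|W\Pi-VU_{\rm QR}\|_F\ge\epsilon\sqrt n/3$ for every signed permutation $\Pi$.
\end{proposition}

\begin{proof}
Take the direct sum of $k/2$ copies of the following example; CPQR treats the copies independently. Let nodes $1$ and $2$ lie in $\C_1$. Put $a=m^{-1/2}$, $b=\epsilon/\sqrt2$ and $c=\sqrt{1-\epsilon^2}$, and let $V$ have columns $w_1$ and $cw_2+b(e_1-e_2)$. The rows of $V$ are $(a,\pm b)$ at nodes $1$ and $2$, $(a,0)$ on the rest of $\C_1$, and $(0,ac)$ on $\C_2$.

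By symmetry we may assume that the first pivot is $(a,b)$. The rows $(a,-b)$, $(a,0)$ and $(0,ac)$ then have residuals proportional to $2b$, $b$ and $ac$. If $\epsilon>1/\sqrt{2m+1}$, then $2b>ac$, and the second pivot is again in $\C_1$.

If $\epsilon<1/\sqrt{2m+1}$, the second pivot is $(0,ac)$. The polar factor is a rotation through an angle $\alpha$ with
\[
\epsilon\sqrt{m/8}\le\tan\alpha=\frac{b}{a(1+c)}\le\frac14,
\]
so $\cos\alpha\geq\sin\alpha\ge\epsilon\sqrt m/3$. Each column of $V^TW\Pi$ has a single nonzero entry. Hence
\[
\|W\Pi-VU_{\rm QR}\|_F\ge\|V^TW\Pi-U_{\rm QR}\|_F\ge\sqrt k\sin\alpha\ge\epsilon\sqrt n/3. \qedhere
\]
\end{proof}

The threshold in Theorem~\ref{thm:qr} is thus within a factor $\sqrt{3/2}$ of the best possible. Even below it, the CPQR method can lose a factor of order $\sqrt m$ against the oracle.

\subsection{Connections to the SBM}

Consider the stochastic block model (SBM) with $k$ clusters of size $m$. Edges appear independently, with probability $p$ inside clusters and $q<p$ between them. Let $A$ be the adjacency matrix, let $V$ hold its $k$ leading eigenvectors, and let $W$ be the normalized indicator matrix of the clusters. Put
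\[
d\equiv mp+(n-m)q,\qquad \zeta\equiv\frac{d+\log n}{m^2(p-q)^2}.
\]

\begin{corollary}
There is an absolute constant $C'$ such that, with probability at least $1-1/n$, some signed permutation $\Pi$ satisfies
\[
\|U-Z\Pi\|_2\le C'\zeta\qquad\text{and}\qquad\|W\Pi-VU\|_F\le(1+C'\zeta)\|W-VZ\|_F .
\]
\end{corollary}

\begin{proof}
The matrix $\mathbb EA+pI$ has the same range as $W$, and its nonzero eigenvalues are at least $m(p-q)$. The Davis--Kahan theorem \cite{SS} gives $\epsilon\le2\|A-\mathbb EA\|/(m(p-q))$. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a graph with independent edges and expected degrees at most $d$ has $\|A-\mathbb EA\|=\bigO(\sqrt{d+\log n})$ with probability at least $1-1/n$. On this event $\epsilon^2=\bigO(\zeta)$, and we apply Theorem~\ref{thm:main}. When $\epsilon>\epsilon_0$, the first bound follows instead from $\|U-Z\Pi\|_2\le2$.
\end{proof}

The number of clusters may grow with $n$. In the sparse regime studied in \cite{DMY}, $k$ is fixed and $p$ and $q$ are constant multiples of $\log m/m$. There the computed rotation is within $\bigO(1/\log n)$ of the oracle's.

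\subsection{Connections to OCS}

Orthogonal cone structure (OCS) asks that most rows of $V$ lie in narrow cones about orthonormal centers. The guarantee for it in \cite{DMY} needs a cone parameter that is exponentially small in $k$. Because Theorem~\ref{thm:main} allows unknown weights and zero rows, no such condition is needed here.

\begin{corollary}
Let $Q=[q_1,\dots,q_k]$ be orthogonal and let $0\le\mu<1$. Let $\C_1,\dots,\C_k$ be disjoint nonempty sets with $V_i^Tq_a\ge(1-\mu)\|V_i\|>0$ for $i\in\C_a$. Let $\nu$ be the total squared norm of the remaining rows. Then $\|U-Q\Pi\|_F\le C''\sqrt{k\mu+\nu}$ for a signed permutation $\Pi$ and an absolute constant $C''$.
\end{corollary}

\begin{proof}
Let $N$ have columns $I_{\C_a}Vq_a$, so that $\|VQ-N\|_F^2\le2k\mu+\nu$. Normalizing the columns of $N$ gives a weighted indicator matrix $W$. This moves each column by no more than its distance from the unit vector $Vq_a$, so $s_F\le\|VQ-W\|_F\le2\sqrt{2k\mu+\nu}$. Now apply Theorem~\ref{thm:main} to
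\[
\|U-Q\Pi\|_F\le\|VU-W\Pi\|_F+\|W-VQ\|_F. \qedhere
\]
\end{proof}

\section{Discussion and conclusion}

A basis of cluster indicators can be recovered from an arbitrary perturbation of its span, deterministically and in $\bigO(nk^2)$ operations, with error within a factor $1+\bigO(\epsilon^2)$ of the oracle's. The order of this excess is optimal. Greedy pivoting is more robust than its original analysis shows, but its threshold and its error both depend on the cluster sizes.

Our constants have not been optimized and are very large, and we report no numerical experiments. The CPQR method is simpler and may well be preferable on typical data. It remains open to find the best constant in the factor $1+C\epsilon^2$, and to decide whether \eqref{eq:new} can hold in all unitarily invariant norms at once.

\begin{thebibliography}{99}

\bibitem{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44 (2016).

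\bibitem{BG} G.~Barbarino and N.~Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195.

\bibitem{Bertsekas} D.~P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.} 14 (1988).

\bibitem{CH} M.~Charikar and L.~Hu. Approximation algorithms for orthogonal non-negative matrix factorization. arXiv:2103.01398.

\bibitem{Chen} L.~Chen, Z.~Liu, W.~He and B.~Dong. Iteris: agentic research loops for computational mathematics. arXiv:2606.02484.

\bibitem{Damle26} A.~Damle. Computing strong rank-revealing factorizations for matrices with orthonormal rows. arXiv:2607.13532.

\bibitem{DMY} A.~Damle, V.~Minden and L.~Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251. Published as: Simple, direct and efficient multi-way spectral clustering, \emph{Inf. Inference} 8 (2019).

\bibitem{GV} N.~Gillis and S.~A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 36 (2014).

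\bibitem{Jin} J.~Jin, Z.~T. Ke, G.~Moryoussef, J.~Tang and J.~Wang. Improved algorithm and bounds for successive projection. arXiv:2403.11013.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43 (2015).

\bibitem{Li} R.-C. Li. New perturbation bounds for the unitary polar factor. \emph{SIAM J. Matrix Anal. Appl.} 16 (1995).

\bibitem{MS} P.~Macgregor and H.~Sun. A tighter analysis of spectral clustering, and beyond. arXiv:2208.01724.

\bibitem{MG} J.~Misra and D.~Gries. Finding repeated elements. \emph{Sci. Comput. Program.} 2 (1982).

\bibitem{Sinop} A.~K. Sinop. How to round subspaces: a new spectral clustering algorithm. \emph{Proc. SODA} (2016). arXiv:1503.00827.

\bibitem{SS} G.~W. Stewart and J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.

\bibitem{VBR} J.~Voss, M.~Belkin and L.~Rademacher. The hidden convexity of spectral clustering. arXiv:1403.0667.

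\bibitem{YS} S.~X. Yu and J.~Shi. Multiclass spectral clustering. \emph{Proc. ICCV} (2003).

\end{thebibliography}

\end{document}
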